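\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\oR}{\overline{R}}
\newcommand{\Runif}{\overline{R}_{\mathrm{unif}}}
\newcommand{\Rlin}{\overline{R}_{\mathrm{lin}}}
\newcommand{\relu}[1]{\left[#1\right]_+}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\diff}{\,\mathrm{d}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\conv}{conv}

\title{Why is the cost of a univariate ReLU network a maximum?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Savarese, Evron, Soudry and Srebro found that the least weight cost at which an infinitely wide two-layer ReLU network represents $f:\R\to\R$ is $\max(\int|f''|,\,|f'(-\infty)+f'(+\infty)|)$. We prove this by a chain of three equivalences, with no optimization problem to solve. The kink of a signed ReLU and its linear part can be chosen independently, and each accounts for one term of the maximum. The same representation determines exactly when the formula also describes limits of finite networks.
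\end{abstract}

\section{Introduction}

When a network is wide enough to fit any sample, the magnitude of its weights says more about its complexity than the number of its units does \citep{neyshabur}. Penalizing the weights puts a price on each function, namely the cost of the cheapest network that computes it. For one input and one hidden layer of ReLUs, \citet[Theorem 3.1]{savarese} identified this price as
\[
\max\left(\int_\R|f''|\,,\ |f'(-\infty)+f'(+\infty)|\right).
\]

Their proof describes all the measures over units that represent $f$, and then minimizes over them. This is a nonsmooth, infinite-dimensional convex program, which they solve with a Lagrange multiplier and three cases. \citet{abdeljawad} take the same route for powers of the ReLU. Other work mostly sets the second term aside by giving the network a free linear unit \citep{ongie,boursier}. Appendix~\ref{app:earlier} compares these arguments with ours, along with a related construction of \citet{drabik}.

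In Theorem~\ref{thm:main} we obtain the formula without the convex program. Up to constants, the signed ReLUs are exactly the functions
\[
\pm\tfrac12|x-t|\ \pm\ \tfrac12x ,
\]
\emph{with all four choices of signs}. In an average of such units, the first summand alone determines $f''$, and the second alone determines $f'(-\infty)+f'(+\infty)$. Drawing the two summands independently lets the same units meet both requirements, so only the more expensive requirement has to be paid for.

\citeauthor{savarese} carry out their calculation for measures, and they identify the result with the cost of approximating $f$ by finite networks uniformly on $\R$. As \citet{ongie} noticed, this identification needs a correction. In Theorem~\ref{thm:finite} we settle it by rounding the thresholds in our representation: a function of finite cost obeys the uniform version of the formula exactly when it has asymptotes, and every function obeys the version in which the error is measured relative to $1+|x|$. Section~\ref{sec:hulls} describes the geometry behind the proof.

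\section{Networks and Their Cost}\label{sec:setting}

A two-layer ReLU network of any finite width $k$, and its cost, are given by
\[
h_\theta(x)=c+\sum_{i=1}^k a_i\relu{w_ix+b_i},
\qquad
C(\theta)=\frac12\sum_{i=1}^k\left(a_i^2+w_i^2\right),
\]
where $\relu{z}=\max(z,0)$. The biases $b_i$ and $c$ are free of charge. An infinite width network is given by a constant $c$ and a finite signed Borel measure $\alpha$ on $\{\pm1\}\times\R$:
\begin{equation}\label{eq:net}
h_{\alpha,c}(x)=c+\int\left(\relu{wx+b}-\relu{b}\right)\diff\alpha(w,b).
\end{equation}
As in \citet{ongie}, subtracting $\relu b$ makes the integral converge for every $\alpha$. With $\norm{\cdot}_1$ denoting the total variation norm, the representation cost is
\begin{equation}\label{eq:cost}
\oR(f)=\inf\left\{\norm{\alpha}_1 \;:\; h_{\alpha,c}=f\right\},\qquad \inf\emptyset=\infty .
\end{equation}
This is the quantity that \citeauthor{savarese} calculate.\footnote{They write \eqref{eq:net} without the term $\relu b$. The infimum is the same for every $f$; see Appendix~\ref{app:center}.} The cost of approximation by finite networks is
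\begin{equation}\label{eq:limit}
\lim_{\epsilon\to0}\ \inf\left\{C(\theta)\;:\;|h_\theta(x)-f(x)|\le\epsilon\rho(x)\ \text{ for all }x\in\R\right\}.
\end{equation}
We denote it by $\Runif(f)$ for their choice $\rho=1$, and by $\Rlin(f)$ for $\rho(x)=1+|x|$.

For continuous $f$, the integral $\int|f''|$ has its distributional meaning,
\[
V(f)=\sup\left\{\textstyle\int f\varphi''\diff x\;:\;\varphi\in C_c^\infty(\R),\ |\varphi|\le1\right\},
\]
and we set $V(f)=\infty$ for discontinuous $f$. We use the textbook fact that a continuous $f$ has $V(f)<\infty$ exactly when $f''$ is a finite signed measure. In that case $V(f)=\norm{f''}_1$, and $f$ is an indefinite integral of its right derivative $f'(x)=f'(-\infty)+f''((-\infty,x])$. We then write
\[
S(f)=f'(-\infty)+f'(+\infty),\qquad M(f)=\max\left(V(f),|S(f)|\right).
\]
If $V(f)=\infty$ we put $M(f)=\infty$.

\section{The Cost of a Univariate Function}

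\begin{thm}[\citealp{savarese}]\label{thm:main}
Every $f:\R\to\R$ satisfies $\oR(f)=M(f)$. When this value is finite, the infimum in \eqref{eq:cost} is attained, and $M(f)\le V(f)+2\inf_x|f'(x)|$.
\end{thm}

\begin{proof}
Networks are continuous, so we may assume that $f$ is. Fix $0\le m<\infty$. For any signed measure $\mu$,
\begin{equation}\label{eq:ball}
\norm{\mu}_1\le m
\iff
\mu=m\,\E[\sigma\delta_z]\ \text{ for some random pair $(\sigma,z)$ with $\sigma=\pm1$.}
\end{equation}
Here $\Leftarrow$ is the triangle inequality. For $\Rightarrow$, add the same point mass to the positive and negative parts $\mu_\pm$ so that their masses sum to $m$, and let $\Pr(\sigma=\pm1,\,z\in A)=\mu_\pm(A)/m$. (If $m=0$, any pair will do.)

Since $\relu z=\frac12(|z|+z)$, a unit with output sign $\sigma$ is
\begin{equation}\label{eq:unit}
\sigma\left(\relu{wx+b}-\relu b\right)
=\tfrac12\sigma\left(|x-t|-|t|\right)+\tfrac12\tau x
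=:u_{\sigma,t,\tau}(x),
\end{equation}
where $t=-wb$ and $\tau=\sigma w$. The labels $(\sigma,t,\tau)$ run over all of $\{\pm1\}\times\R\times\{\pm1\}$. The units are $1$-Lipschitz, so for any random triple we may differentiate $g=m\,\E\,u_{\sigma,t,\tau}$ under the expectation. With $\sign0=1$, this gives
\begin{equation}\label{eq:derivative}
g'(x)=\tfrac m2\,\E\left[\sigma\sign(x-t)+\tau\right],
\qquad\text{so}\qquad
g''=m\,\E[\sigma\delta_t],\quad S(g)=m\,\E\,\tau .
\end{equation}
Now
\begin{align*}
&f=h_{\alpha,c} &&\text{for some $c$ and some $\alpha$ with $\norm\alpha_1\le m$}\\
\iff\quad &f=c+m\,\E\,u_{\sigma,t,\tau} &&\text{for some $c$ and some random $(\sigma,t,\tau)$}\\
\iff\quad &f''=m\,\E[\sigma\delta_t]\ \text{ and }\ S(f)=m\,\E\,\tau &&\text{for some random $(\sigma,t,\tau)$}\\
\iff\quad &V(f)\le m\ \text{ and }\ |S(f)|\le m .
\end{align*}
The first equivalence is \eqref{eq:ball} for $\alpha$. The second is \eqref{eq:derivative}, since $f''=g''$ means that $f-g=ax+c$, and then $S(f)-S(g)=2a$. The third is \eqref{eq:ball} for $f''$, together with the fact that the possible means of a random sign $\tau$ form the interval $[-1,1]$: having found $(\sigma,t)$ and $\tau$ separately, take them to be independent. Hence $\oR(f)=M(f)$, and a finite infimum is attained.

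Finally, for every $x$,
\[
|S(f)-2f'(x)|\le|f'(-\infty)-f'(x)|+|f'(+\infty)-f'(x)|\le V(f),
\]
which gives the inequality.
\end{proof}

We turn to finite networks. The formula cannot hold for $\Runif$ without exception. For example, $f(x)=\log(1+x^2)$ has $M(f)=4$, but a finite network is affine for large $x$ and so cannot stay within a bounded distance of $f$. Say that $f$ \emph{has asymptotes} if $f(x)-\ell_\pm(x)\to0$ as $x\to\pm\infty$, for some affine functions $\ell_+$ and $\ell_-$. Their absence is the only obstruction.

\begin{thm}\label{thm:finite}
Every $f:\R\to\R$ satisfies $\Rlin(f)=M(f)$. Also, $\Runif(f)=M(f)$ if $f$ has asymptotes, and $\Runif(f)=\infty$ otherwise.
\end{thm}

\begin{proof}
We use the rescaling of \citet{neyshabur}. A unit $a\relu{wx+b}$ is a constant plus $|aw|$ times one of the units \eqref{eq:unit}, and $|aw|\le\frac12(a^2+w^2)$. Thus $M(h_\theta)\le C(\theta)$ by Theorem~\ref{thm:main}. Conversely, for $q\ge0$ we can implement $q\,u_{\sigma,t,\tau}$ at cost $q$ by taking $|a|=|w|=\sqrt q$. So if $t$ takes finitely many values, $c+m\,\E\,u_{\sigma,t,\tau}$ is a finite network of cost $m$.

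\emph{Lower bound.} If $\Rlin(f)<B$, there are networks $h_n$ with $M(h_n)\le B$ and $|h_n-f|\le(1+|x|)/n$. Then $f$ is continuous and $\int f\varphi''=\lim_n\int h_n\varphi''$ for each test function $\varphi$, so $V(f)\le B$. Since $S(g)=\lim_{x\to\infty}(g(x)-g(-x))/x$, we also have $|S(f)-S(h_n)|\le2/n$, so $|S(f)|\le B$. Therefore $M(f)\le\Rlin(f)\le\Runif(f)$.

\emph{Upper bound.} Let $m=M(f)<\infty$ and write $f=c+m\,\E\,u_{\sigma,t,\tau}$ as above. Clip $t$ to $[-n,n]$, and call the resulting function $f_n$. Then round the clipped $t$ to the nearest multiple of $1/n$. This gives a finite network of cost $m$, which is uniformly within $m/n$ of $f_n$ because \eqref{eq:unit} is $1$-Lipschitz in $t$.

It remains to compare $f_n$ with $f$. Clipping does not change \eqref{eq:unit} when $|x|\le n$, so $f_n=f$ on $[-n,n]$. By \eqref{eq:derivative}, $f_n$ continues beyond this interval with the slopes $\frac m2\E[\tau\pm\sigma]=f'(\pm\infty)$. We treat the right tail, the left being symmetric. With $r(x)=f(x)-f'(+\infty)x$,
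\[
f(x)-f_n(x)=r(x)-r(n)\qquad(x\ge n).
\]
This is at most $x\sup_{y\ge n}|r'(y)|$ in absolute value, and the supremum tends to $0$. Hence $\Rlin(f)\le m$. If $f$ has asymptotes, then $r$ has a finite limit at $+\infty$, so the error tends to $0$ uniformly and $\Runif(f)\le m$.

\emph{Necessity of asymptotes.} If $\Runif(f)<\infty$, then $M(f)<\infty$, so $r$ is defined. For every $\epsilon>0$ some finite network is uniformly within $\epsilon$ of $f$, and its last affine piece must have slope $f'(+\infty)$. So $r$ eventually stays within $\epsilon$ of a constant, and by the Cauchy criterion it converges. The same holds at $-\infty$.
\end{proof}

The optimality of linear splines, also due to \citeauthor{savarese}, now follows by averaging, without a representer theorem or a smoothing argument.

\begin{cor}
Let $x_1<\dots<x_N$ and $y_1,\dots,y_N\in\R$. Among the functions with $f(x_j)=y_j$ for all $j$, the cost $\oR$ is minimized by a linear spline with breakpoints only at the $x_j$. A finite network implements this spline at the minimal cost.
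\end{cor}

\begin{proof}
An interpolating spline with slopes $l_0,\dots,l_N$ has cost $\max(\sum_j|l_{j+1}-l_j|,\,|l_0+l_N|)$. Only $l_0$ and $l_N$ are free. The cost is continuous in them and at least $|l_0|+|l_N|$, so a cheapest spline exists. Its second derivative has finite support, so the threshold $t$ constructed in Theorem~\ref{thm:main} takes finitely many values, which gives the finite network.

Given any interpolant $f$ of finite cost, consider the spline $g$ with $l_0=f'(-\infty)$ and $l_N=f'(+\infty)$, so that $S(g)=S(f)$. Its inner slopes are $l_j=\E f'(z_j)$, with $z_j$ uniform on $[x_j,x_{j+1}]$. Putting $z_0=-\infty$ and $z_N=+\infty$, we get $V(g)\le\E\sum_j|f'(z_{j+1})-f'(z_j)|\le V(f)$.
\end{proof}

\section{A Geometric View in Terms of Convex Hulls}\label{sec:hulls}

The pair $(f'',S(f))$ gives linear coordinates on functions of finite cost, modulo constants. In these coordinates $u_{\sigma,t,\tau}$ is the point $(\sigma\delta_t,\tau)$, so the set of units is the Cartesian product
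\[
\{\pm\delta_t:t\in\R\}\times\{\pm1\}.
\]
The use of independence in Theorem~\ref{thm:main} is the identity $\conv(A\times B)=\conv A\times\conv B$, with arbitrary averages in place of finite ones. The unit ball of $\oR$ is therefore a cylinder, the total variation ball times $[-1,1]$. A norm whose unit ball is a product of two balls is the maximum of the two norms.

This also describes an optimal network. For $m=M(f)>0$, conditioning on $\tau$ writes $f$ as a convex combination of two networks with the same kinks. All the units of the first are nondecreasing, all those of the second are nonincreasing, and the coefficients are $\frac12(1\pm S(f)/m)$.

\section{Discussion}

The proof shows why the maximum is special to one input. In $\R^d$, the linear part $\frac12\sigma\langle\mathbf w,\mathbf x\rangle$ of a unit has its gradient normal to the hyperplane on which the unit bends. For $d=1$ all kinks have the same normal line, so this constrains nothing. For $d\ge2$ it ties the linear part to the kink, and the units no longer form a product. Indeed, \citet{ongie} show that for $|x_1|+x_2$ the two costs add.

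The choice of $\rho$ in \eqref{eq:limit} also matters, because $S(f)$ is read off at infinity. Requiring accuracy only on growing compact intervals would change the answer: the network $\relu{x+n}-n$ has cost $1$ and agrees with $f(x)=x$ on $[-n,n]$, whereas $M(f)=2$. A linearly growing tolerance, as used for ReLU approximation by \citet{mhaskar}, controls the limiting slopes without forcing asymptotes.

\appendix
\part*{Appendix}

\section{Equivalence of the Two Integral Representations}\label{app:center}

We check that \eqref{eq:cost} is unchanged if we use absolutely convergent representations $f(x)=c+\int\relu{wx+b}\diff\alpha$. Any such representation has the form \eqref{eq:net}, with the same $\alpha$ and a different constant.

Conversely, let $f=h_{\alpha,c}$. For $b>n\ge0$ we have $\relu{wx+b}-\relu b=\relu{-wx-b}+wx$. Move the part of $\alpha$ on $\{b>n\}$ by $(w,b)\mapsto(-w,-b)$, and restore the linear term by adding $\eta_n\relu x-\eta_n\relu{-x}$, where $\eta_n=\int_{b>n}w\diff\alpha$. The new measure still represents $f$. It is supported on $\{b\le n\}$, so $\relu b$ is integrable and its integral can be absorbed into $c$. Its norm is at most $\norm\alpha_1+2|\eta_n|$, and $\eta_n\to0$.

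\section{Relationship to Earlier Arguments}\label{app:earlier}

Theorem~\ref{thm:main} is due to \citet{savarese}. Their proof already splits a ReLU into an absolute value and a linear term, and it contains the identities \eqref{eq:derivative} in different notation. With $\alpha_\pm$ the sum and the difference of the measures on right-facing and left-facing units, the identities read $\alpha_+=f''$ and $\int\alpha_-=S(f)$. They then minimize
\[
\tfrac12\int\left(|f''+\alpha_-|+|f''-\alpha_-|\right)
\qquad\text{subject to}\qquad \int\alpha_-=S(f).
\]
To do so they treat the measures as densities, write a pointwise subgradient condition for the Lagrangian, and work out the value and the feasibility for a zero, a negative and a positive multiplier. Our proof replaces this whole stage by a change of labels. When a unit is labelled by $\tau=\sigma w$ instead of by the direction $w$ in which it faces, the two constraints involve different coordinates, and a product distribution satisfies both. Singular measures need no separate treatment.

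\citet[Theorem 4.1]{abdeljawad} also use Lagrange multipliers, and they assume a decaying density. \citet{ongie} use the Radon transform to compute the cost in every dimension when a linear unit is free. Without that unit, their Theorem~2 places the cost between the maximum and the sum of the two terms. \citet{boursier} adapt the approach of \citeauthor{savarese} to a different cost, in which the biases are penalized.

The closest construction we know of is in \citet{drabik}. In the proof of their Theorem~1, they remove a skip connection from certain piecewise affine classifiers, at no extra cost, by taking a convex combination of two representations. As Section~\ref{sec:hulls} shows, our optimal network is also a convex combination of two representations. Here it applies to every function of finite cost, whichever term of the maximum is larger.

Finally, writing a network as a multiple of an average of signed units, as in \eqref{eq:ball}, is a standard device; see \citet{barron} and \citet{ew}.

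\end{document}
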